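# The Price of Stability in Multivariate Bandwidth Selection

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bandwidth matrix, cross-validation, kernel density estimator, oracle inequality, plug-in selector, sample variability.

## Abstract

Plug-in selectors of a bandwidth matrix are valued because they vary little from sample to sample, and cross-validation because it is asymptotically optimal at every bounded density. We prove that in dimension $d\ge2$ no selector of diagonal or full matrices has both properties at all bounded densities, and we determine what the first property costs. Call a selector stable if independent samples give asymptotically the same matrix. Take the Gaussian kernel, and the densities whose height and second moment are at most a given $M\ge d$. Among stable selectors, the smallest asymptotic worst-case ratio of risk to minimum mean integrated squared error lies between $d$ and $d+3/7$. The lower bound is topological. The upper bound is attained by an explicit selector whose relative variability is uniformly of order $n^{-d/(2d+8)}(\log n)^2$. Apart from the logarithm, no selector with a uniformly bounded risk ratio has smaller worst-case variability.

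## 1. Introduction

A data-based bandwidth should give an accurate density estimate whatever the shape of the density. It should also come out much the same when the experiment is repeated. Wand and Jones (1994) began their study of the multivariate problem from these two requirements. They observed that no selector appeared to do well for all density shapes, that least squares cross-validation is highly variable, and that oversmoothing hides features. They extended the plug-in rule of Sheather and Jones (1991) to diagonal and full bandwidth matrices. In their simulations the selected bandwidths were tightly clustered, although for a density with widely separated modes the cluster was well away from the optimum.

Later work has pursued the two requirements largely separately. For smooth densities the plug-in method was refined by Duong and Hazelton (2003) and Chacón and Duong (2010), and Wu and Tsai (2004) obtained root-$n$ selectors. Bagging has been used to reduce the variability of cross-validation (Hall and Robinson, 2009, Barreiro-Ures, Cao, Francisco-Fernández and Hart, 2021). Without smoothness, Stone (1984) proved that cross-validation is asymptotically optimal for bounded densities. Varet, Lacour, Massart and Rivoirard (2019) gave an oracle inequality for full matrices with leading constant arbitrarily close to one. These last results do not control the variability of the selected matrix. Loader (1999) argued that the variability of cross-validation reflects real uncertainty, for which plug-in rules pay by oversmoothing.

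This leaves the question of whether some better selector meets both requirements for all densities. We show that none does, and that the unavoidable loss grows with the dimension. For $d\ge2$ and any selector of diagonal or full matrices there is a normal mixture density, depending on the sample size, at which

$$
\frac{\text{risk of the selector}}{\text{risk of the best fixed matrix}}\ \ge\ d\times P(\text{two independent samples select similar matrices})-o(1). \tag{1.1}
$$

Here two matrices may be counted as similar even when they differ by a small power of $n$. The inequality also holds along a subsequence of sample sizes at a generic fixed density of Sobolev smoothness $s\in[1,2)$. For the Gaussian kernel we construct a selector which is stable at every bounded density and has asymptotic risk ratio at most $d+3/7$. Thus the factor in (1.1) is correct to within an additive $3/7$. The same bounds hold for diagonal and for full matrices, although the latter have $\frac12d(d+1)$ free entries.

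That the mean integrated squared error can have several local minima is well known (Marron and Wand, 1992). The content of (1.1) is that every stable way of deciding between them is expensive. It differs from lower bounds such as those of Hall and Marron (1991), which concern the distance to the optimal bandwidth: a stable selector is free to concentrate anywhere. Our use of a fixed point theorem to locate a difficult distribution is borrowed from the study of replicable classification by Chase, Moran and Yehudayoff (2023), Dixon, Pavan, Vander Woude and Vinodchandran (2023) and Chase, Chornomaz, Moran and Yehudayoff (2023). Those papers bound the probability that an accurate algorithm returns exactly the same output twice, and the first of them proposes the study of approximate agreement.

Section 2 gives the definitions and states the main theorem. Lower bounds are proved in Section 3. Section 4 establishes an inequality for averages of bandwidth matrices, on which the selection strategies of Section 5 are based. Their performance is derived in Section 6, and Section 7 contains closing remarks.

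## 2. Stability and Efficiency of Bandwidth Selectors

Throughout, $d\ge2$ is fixed and $X_1,\ldots,X_n$ are independent with bounded density $f$ on $\mathbb R^d$. The kernel $K$ is a symmetric, square integrable probability density with finite second moments. For a positive definite matrix $H$ put

$$
K_H(x)=|H|^{-1/2}K(H^{-1/2}x),\qquad \hat f_H(x)=n^{-1}\sum_{i=1}^nK_H(x-X_i).
$$

Following Wand and Jones (1993, 1994), we write $\mathcal F$ for the class of all symmetric positive definite matrices, $\mathcal D$ for its diagonal members and $\mathcal S$ for the positive multiples of $I$. The letter $\mathcal A$ denotes whichever class is in use.

Let $\|\cdot\|$ be the $L_2$ norm and $R(g)=\|g\|^2$. Put $\mathrm{ISE}(H)=\|\hat f_H-f\|^2$ and $\mathrm{MISE}(H)=E\,\mathrm{ISE}(H)$. With

$$
V(H)=n^{-1}|H|^{-1/2}R(K),\qquad B(H)=\|K_H*f-f\|^2,\qquad L(H)=V(H)+B(H),
$$

we have

$$
\mathrm{MISE}(H)=L(H)-n^{-1}\|K_H*f\|^2. \tag{2.1}
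$$

The characteristic functions of $f$, of the sample and of $K$ are $\varphi$, $\varphi_n$ and $\kappa$, and $\kappa_H(t)=\kappa(H^{1/2}t)$. By Parseval's identity,

$$
\mathrm{MISE}(H)=(2\pi)^{-d}\int\{n^{-1}\kappa_H^2(1-|\varphi|^2)+(1-\kappa_H)^2|\varphi|^2\}.
$$

Minimising the integrand pointwise shows that $m_n(f)=\inf_{H\in\mathcal A}\mathrm{MISE}(H)$ is positive.

A *selector* $\hat H$ is a measurable, possibly randomised, function of the sample with values in $\mathcal A$. We measure its loss by

$$
W_n=\mathrm{ISE}(\hat H)/m_n(f).
$$

To measure its variability we use the Thompson metric

$$
\rho(H,G)=\min\{r\ge0:\ e^{-r}G\preceq H\preceq e^rG\},
$$

where $G\preceq H$ means that $H-G$ is positive semidefinite. This is a matrix version of relative error, and it is unchanged by nonsingular linear transformations of the data. If $\rho(H,G)\le r$, corresponding diagonal entries differ by a factor of at most $e^r$. The concentration function of the selector is

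$$
Q_n(r;f)=\sup_{G\in\mathcal F}P_f\{\rho(\hat H,G)\le r\}.
$$

If $\hat H'$ is an independent copy of $\hat H$, then

$$
Q_n(r/2;f)^2\le P_f\{\rho(\hat H,\hat H')\le r\}\le Q_n(r;f).
$$

A sequence of selectors is *stable* at $f$ if $Q_n(r;f)\to1$ for every $r>0$. It is stable on a class of densities if the convergence is uniform over the class.

Fix $M\ge d$ and let $\mathcal P_M$ be the class of densities with $f\le M$ and $\int|x|^2f(x)\,dx\le M$. For $0<\alpha\le1$ define

$$
\Pi_{\mathcal A}(\alpha)=\inf\ \limsup_{n\to\infty}\ \sup_{f\in\mathcal P_M}E_fW_n,
$$

where the infimum is over all sequences of selectors such that

$$
\liminf_{n\to\infty}\ \inf_{f\in\mathcal P_M}Q_n(r;f)\ge\alpha\quad\text{for every }r>0 .
$$

We call $\Pi_{\mathcal A}(1)$ the price of stability. Finally, put

$$
\tau_k=\frac{4k^2+1}{4k-1}=k+\frac{k+1}{4k-1}.
$$

**Theorem 1.** *Let $d\ge2$ and let $K$ be the standard Gaussian density. For $\mathcal A=\mathcal D$ and for $\mathcal A=\mathcal F$,*

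$$
d\le\Pi_{\mathcal A}(1)\le\tau_d\le d+\tfrac37 .
$$

*More generally, for these two classes and $0<\alpha\le1$,*

$$
\alpha d\le\Pi_{\mathcal A}(\alpha)\le\alpha\tau_d+1-\alpha\le\alpha d+1 .
$$

*For a single bandwidth, $\Pi_{\mathcal S}(1)\le\tau_1=5/3$.*

The proof is completed in Section 6. Table 1 lists the bounds for moderate $d$. Each class is compared with its own best member, so the last row is not a reason to prefer $\mathcal S$.

TABLE 1

*Bounds on the price of stability (upper bounds rounded up)*

| Dimension ($d$) | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\mathcal D$ or $\mathcal F$, lower bound | 2 | 3 | 4 | 5 |
| $\mathcal D$ or $\mathcal F$, upper bound | 2.43 | 3.37 | 4.34 | 5.32 |
| $\mathcal S$, upper bound | 1.67 | 1.67 | 1.67 | 1.67 |

Below, $c$ and $C$ denote positive constants which do not depend on $n$ and may change from line to line.

## 3. Lower Bounds for Arbitrary Selectors

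In this section $K$ need not be Gaussian. We add $d$ thin layers to a smooth density, one perpendicular to each coordinate axis. The sample size will allow a kernel estimator to resolve any $d-1$ of the layers, but not all $d$. The best matrix therefore smooths away just one of them. We shall see that, for some choice of their weights, a stable selector does no better than smoothing away all of them.

Let $g$ be a fixed finite normal mixture. Let $q_i$ be the centred normal density with independent coordinates, the $i$th having variance $\delta^2$ and the others variance one. Then $R(q_i)=(4\pi)^{-d/2}\delta^{-1}$. For $v\in[0,d]^d$ define

$$
f_v=g+\sum_{i=1}^dw_i(q_i-g),\qquad w_i=\{av_i/R(q_i)\}^{1/2}, \tag{3.1}
$$

so that the $i$th layer has squared norm $av_i$. The positive numbers $\delta$ and $a$ depend on $n$ and satisfy

$$
\delta\le n^{-1/(2d+8)},\qquad a/\delta\to0,\qquad n\delta a\to\infty . \tag{3.2}
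$$

Thus $w_i\to0$ and $\sup w_iq_i=O\{(a/\delta)^{1/2}\}\to0$. For large $n$ the $f_v$ are uniformly bounded normal mixture densities.

**Lemma 1.** *Let $f=f_v$ and assume (3.2). In (a) and (b) the probabilities tend to one uniformly in $v$.*

*(a) For each $\epsilon>0$ there is $\Lambda_0=\Lambda_0(\epsilon,d,K)$ such that, with probability tending to one,*

$$
\mathrm{ISE}(H)\ge a\Big(\sum_{i:\,H_{ii}\ge\Lambda_0\delta^2}v_i-\epsilon\Big)\quad\text{for all }H\in\mathcal F .
$$

*(b) There is $c_1=c_1(d,K)>0$ such that, for any positive sequence $\sigma\le n^{-1/(2d+8)}$, with probability tending to one,*

$$
\mathrm{ISE}(H)^{1/2}\ge c_1(n\sigma^d)^{-1/2}-\sum_i(av_i)^{1/2}\quad\text{for all }H\in\mathcal F\text{ with }\max_iH_{ii}\le\sigma^2 .
$$

*(c) For $H\in\mathcal D$,*

$$
B(H)^{1/2}\le C\operatorname{tr}H+\sum_i(av_i)^{1/2}b_i(H),
$$

*where $b_i(H)\le C(H_{ii}/\delta^2+\operatorname{tr}H)$, and $b_i(H)\to1$ whenever $H_{ii}/\delta^2\to\infty$.*

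*Proof.* Write $\|\psi\|_N^2=(2\pi)^{-d}\int_N|\psi|^2$, so that $\mathrm{ISE}(H)=\|\kappa_H\varphi_n-\varphi\|^2_{\mathbb R^d}$. Let $\chi_i$ be the characteristic function of $q_i$, and let $\xi_i$ have density proportional to $\chi_i^2$. The coordinates of $\xi_i$ are independent centred normal variables. The $i$th has variance $1/(2\delta^2)$ and the others have variance $1/2$.

Let $e_i$ be the $i$th unit vector. By the Cauchy–Schwarz inequality, $(e_i^TH\xi_i)^2\le H_{ii}\,\xi_i^TH\xi_i$. The normal variable $e_i^TH\xi_i$ has variance at least $H_{ii}^2/(2\delta^2)$. Hence, for all $H\in\mathcal F$ and $u>0$,

$$
P(\xi_i^TH\xi_i\le u)\le2\delta(u/H_{ii})^{1/2}. \tag{3.3}
$$

Since $\kappa$ vanishes at infinity, $\kappa_H(\xi_i)\to0$ in probability as $H_{ii}/\delta^2\to\infty$, uniformly in the other entries of $H$.

For (c), put $b_i(H)^2=E\{1-\kappa_H(\xi_i)\}^2$ and apply the triangle inequality to (3.1). The bounds follow from $0\le1-\kappa_H(t)\le Ct^THt$, and the limit follows from (3.3).

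For (a), let

$$
N_i=\{t:\ (\ell\delta)^{-1}\le|t_i|\le\ell/\delta,\ \ |t_j|\le\ell\text{ for }j\ne i\}.
$$

For fixed $\ell$ these sets are disjoint when $n$ is large, and each has volume $O(1/\delta)$. Therefore

$$
E\|\varphi_n-\varphi\|_{N_i}^2=O\{1/(n\delta)\}=o(a).
$$

On $N_i$ the characteristic functions of $g$ and of $q_j$, $j\neq i$, are $O(e^{-c/\delta^2})$. So $\|\varphi-w_i\chi_i\|_{N_i}^2=o(1/n)=o(a)$. Since $|\kappa_H|\le1$,

$$
\|\kappa_H\varphi_n-\varphi\|_{N_i}\ge w_i\|(1-\kappa_H)\chi_i\|_{N_i}-\|\varphi_n-\varphi\|_{N_i}-2\|\varphi-w_i\chi_i\|_{N_i}.
$$

The last two terms are $o_p(a^{1/2})$ and do not involve $H$. The square of the first term on the right is

$$
av_i\,E[\{1-\kappa_H(\xi_i)\}^2;\ \xi_i\in N_i].
$$

The probability that $\xi_i\in N_i$ does not depend on $\delta$ and tends to one as $\ell\to\infty$. By (3.3), the expectation is therefore as close to one as we wish for all $H$ with $H_{ii}\ge\Lambda_0\delta^2$, once $\ell$ and $\Lambda_0$ are large. Summing over the disjoint sets $N_i$ proves (a).

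For (b), let $N_0=\{t:c_0/(2\sigma)\le|t|\le c_0/\sigma\}$. If $\max_iH_{ii}\le\sigma^2$, then $t^THt\le dc_0^2$ on $N_0$. We can thus choose $c_0=c_0(d,K)$ so that $\frac12\le\kappa_H\le1$ there, and then

$$
\mathrm{ISE}(H)^{1/2}\ge\tfrac12\|\varphi_n-\varphi\|_{N_0}-\|\varphi\|_{N_0},\qquad\|\varphi\|_{N_0}\le\sum_i(av_i)^{1/2}+o(n^{-1/2}).
$$

For an even function $\omega$ define the degenerate kernel

$$
\omega^\circ(x,y)=\omega(x-y)-(\omega*f)(x)-(\omega*f)(y)+\int(\omega*f)f. \tag{3.4}
$$

Take $\omega(x)=(2\pi)^{-d}\int_{N_0}\cos(t^Tx)\,dt$, so that $\omega(0)=\|\omega\|^2=c\sigma^{-d}$. Then

$$
\|\varphi_n-\varphi\|_{N_0}^2=n^{-2}\sum_{i,j}\omega^\circ(X_i,X_j).
$$

Since $|\omega*f|\le\|\omega\|\,\|f\|$, the terms with $i=j$ contribute $n^{-1}\{\omega(0)+O(\omega(0)^{1/2})\}$. The remaining terms contribute a variable with mean zero and variance at most $2n^{-2}\omega(0)\sup f$. The total is $n^{-1}\omega(0)\{1+o_p(1)\}$, which proves (b). ∎

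For $1\le s<2$, let $\|\cdot\|_{(s)}$ be the sum of the $L_1$ norm, the supremum norm and the $L_2$ Sobolev norm of order $s$. Put $\gamma=(2-s)/\{30d(d+4)\}$. The next result is the precise form of (1.1).

**Theorem 2.** *Let $\mathcal A=\mathcal D$ or $\mathcal F$, let $g$ be a finite normal mixture, and let $r_n\to\infty$ with $r_n\le\gamma\log n$. There are families $\mathcal G_n$ of finite normal mixtures with $\sup_{f\in\mathcal G_n}\|f-g\|_{(s)}\to0$, and numbers $\epsilon_n\to0$, such that the following holds for large $n$. For every selector there is $f\in\mathcal G_n$ with*

$$
E_f\min(W_n,d)\ \ge\ d\,Q_n(r_n;f)-\epsilon_n . \tag{3.5}
$$

*If $g$ is the $N(0,I)$ density, then $\mathcal G_n\subset\mathcal P_M$ for large $n$.*

*Proof.* Put

$$
\Lambda=e^{r_n},\qquad\mu=\Lambda^{6d},\qquad\delta=(n\mu^{17/2})^{-1/(d+4)},\qquad a=\mu^8\delta^4 .
$$

Then $(n\delta^d)^{-1}=a\mu^{1/2}$. The choice of $\gamma$ gives $\mu^8\le n^{1.6(2-s)/(d+4)}$, whence $a\delta^{-2s}\to0$. In particular $a/\delta\to0$ and $\mu^2\delta=a^{1/4}\to0$. Also $n\delta a=\delta^{1-d}\mu^{-1/2}\to\infty$, so (3.2) holds.

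For $\lambda$ in the unit simplex $\{\lambda\in[0,1]^d:\sum\lambda_i=1\}$ put

$$
v_i(\lambda)=\max(1,\ d-d^2\lambda_i),
$$

and let $\mathcal G_n$ consist of the densities $f_{v(\lambda)}$. The Sobolev norm of $w_iq_i$ is $O(a^{1/2}\delta^{-s})$, so $\mathcal G_n$ shrinks to $g$ as claimed. The last assertion of the theorem holds because each $q_i$ has second moment less than $d$.

We first bound $m_n(f)$. Each $\lambda$ has a coordinate $\lambda_i\ge1/d$, and for this coordinate $v_i=1$. Take $H$ diagonal, with $H_{ii}=\mu^2\delta^2$ and $H_{jj}=\delta^2/\log\mu$ for $j\ne i$. Then

$$
V(H)=R(K)\,a\mu^{-1/2}(\log\mu)^{(d-1)/2}=o(a),\qquad\operatorname{tr}H=o(a^{1/2}).
$$

Lemma 1(c) gives $m_n(f)\le a\{1+o(1)\}$, uniformly on $\mathcal G_n$.

Now take any selector and define the events

$$
E_0=\{\max_j\hat H_{jj}\le\Lambda^3\delta^2\},\qquad E_i=E_0\cup\{\hat H_{ii}\ge\Lambda\delta^2\},\quad i=1,\ldots,d.
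$$

Lemma 1(b) applies with $\sigma=\Lambda^{3/2}\delta$, because $\sigma\le\mu\delta\le\delta^{1/2}$ for large $n$. Since $(n\sigma^d)^{-1}=a\mu^{1/4}$, it shows that $W_n\ge d$ on $E_0$, apart from an event of vanishing probability. Off $E_0$ we use Lemma 1(a), noting that $\Lambda\to\infty$. The exceptional events in the lemma do not involve the selector. Hence there are numbers $\epsilon_n\to0$, free of $\lambda$ and of the selector, such that

$$
E_\lambda\min(W_n,d)\ge E_\lambda\min\Big\{d,\ \sum_{i=1}^dv_i(\lambda)1_{E_i}\Big\}-\epsilon_n . \tag{3.6}
$$

Let $p_i(\lambda)=P_\lambda(E_i)$ and $p(\lambda)=\max_{1\le i\le d}p_i(\lambda)$. Consider the event $\{\rho(\hat H,G)\le r_n\}$ for a fixed $G$. If every $G_{jj}\le\Lambda^2\delta^2$, this event is contained in $E_0$. Otherwise some $G_{ii}>\Lambda^2\delta^2$, and it is contained in $E_i$. Therefore

$$
Q_n(r_n;f_{v(\lambda)})\le p(\lambda).
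$$

It remains to find $\lambda$ at which the expectation on the right of (3.6) is at least $d\,p(\lambda)$.

The law of the sample is continuous in $\lambda$ in total variation, so the sets $F_i=\{\lambda:p_i(\lambda)=p(\lambda)\}$ are closed. They cover the simplex. If some $\lambda\in F_i$ has $\lambda_i=0$, then $v_i(\lambda)=d$, and the expectation is at least $d\,p_i(\lambda)=d\,p(\lambda)$.

Otherwise every $\lambda$ belongs to some $F_i$ with $\lambda_i>0$. The lemma of Knaster, Kuratowski and Mazurkiewicz (1929) states that closed subsets $F_1,\ldots,F_d$ of the simplex with this property have a common point. At that point, since every $v_i\ge1$, the expectation is at least $\sum_ip_i(\lambda)=d\,p(\lambda)$. ∎

The Hessians of the densities in $\mathcal G_n$ have $L_2$ norms $O(\mu^4)$, and $r_n$ can be chosen to make these grow as slowly as we please. Nor is it necessary for the density to change with $n$. Let $\mathcal X_s$ be the closure of the finite normal mixtures under $\|\cdot\|_{(s)}$. This is a complete metric space of bounded continuous densities.

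**Corollary 1.** *Let $\mathcal A=\mathcal D$ or $\mathcal F$ and $1\le s<2$. For every sequence of selectors there is a dense $G_\delta$ set of $f\in\mathcal X_s$ at which*

$$
\limsup_{n\to\infty}\ \{E_f\min(W_n,d)-d\,Q_n(\gamma\log n;f)\}\ge0 .
$$

*Proof.* Fix $n$. The function $f\mapsto Q_n(r;f)$ is Lipschitz for the $L_1$ norm. The positive function $m_n(f)$ is an infimum of continuous functions, so for each sample $W_n$ is lower semicontinuous in $f$. By Fatou's lemma and continuity in total variation, so is $E_f\min(W_n,d)$.

It follows that the set of $f$ for which the expression in braces exceeds $-1/j$ for some $n\ge j$ is open. It is dense by Theorem 2. Intersect these sets over $j\ge1$ and apply Baire's theorem. ∎

Thus a selector that is stable at every bounded density has $\limsup E_fW_n\ge d$ at a generic $f\in\mathcal X_s$. In the other direction, suppose that $\mathrm{ISE}(\hat H)/\inf_{\mathcal A}\mathrm{ISE}\to1$ in probability at every bounded density. Then $\limsup E_f\min(W_n,d)\le1$. So at a generic $f$, along a subsequence, two independent samples select matrices that differ in some direction by a factor exceeding $n^\gamma$, with probability at least $1-1/d-o(1)$.

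There is also a limit to how quickly a selector can concentrate.

**Theorem 3.** *Let $\mathcal A$ be any of the three classes. If $\sup_{f\in\mathcal P_M}E_fW_n\le A<\infty$ for all large $n$, then there is $c>0$ such that, for all large $n$,*

$$
\inf_{f\in\mathcal P_M}Q_n(cn^{-d/(2d+8)};f)\le\tfrac34 .
$$

*Proof.* Let $g$ be the $N(0,I)$ density and $h=n^{-1/(d+4)}$. In (3.1) take $\delta=\delta_0h$, $a=a_0h^4$ and $v_1=\cdots=v_d=\theta^2$, where $0\le\theta\le1$ and the constants $\delta_0,a_0$ are chosen below. Call the resulting density $f_\theta$. For large $n$, (3.2) holds and $f_\theta\in\mathcal P_M$. By Markov's inequality, $P_\theta(W_n\le2A)\ge\frac12$.

At $\theta=0$ we have $m_n(g)\le Ch^4$. Lemma 1(b), with $\sigma=\sigma_0h$ and $\sigma_0$ small enough, gives

$$
P_0(\max_i\hat H_{ii}>\sigma_0^2h^2)\ge\tfrac12-o(1). \tag{3.7}
$$

Take $\Lambda_0$ from Lemma 1(a) with $\epsilon=\frac12$, and define $\delta_0$ by $\Lambda_0\delta_0^2=\sigma_0^2/e$. Lemma 1(c), with $H=\zeta\delta^2I$ and $\zeta\le1$, gives

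$$
m_n(f_1)\le C(\zeta^{-d/2}\delta_0^{-d}+\delta_0^4)h^4+C\zeta^2a .
$$

Choose $\zeta$ small and then $a_0$ large, so that $m_n(f_1)<a/(4A)$. At $\theta=1$, $W_n\le2A$ then implies $\mathrm{ISE}(\hat H)<a/2$, and Lemma 1(a) gives

$$
P_1(\max_i\hat H_{ii}<\sigma_0^2h^2/e)\ge\tfrac12-o(1). \tag{3.8}
$$

Since $f_\theta\ge g/2$ and $\int q_i^2/g\le1/\delta$, we have

$$
\int(f_\theta-f_{\theta'})^2/f_\theta\le C(\theta-\theta')^2a.
$$

This bounds the Kullback–Leibler divergence. By Pinsker's inequality there is an integer $J=O\{(na)^{1/2}\}=O(n^{d/(2d+8)})$ such that the laws of the sample at $\theta=j/J$ and $\theta=(j+1)/J$ are within $\frac14$ in total variation.

Suppose that for each $j=0,\ldots,J$ some $\rho$-ball of radius $r$ has probability more than $\frac34$ under $f_{j/J}$. Then consecutive balls intersect. The first ball contains a matrix as in (3.7), and the last contains one as in (3.8). These two matrices are more than distance one apart, so $2r(J+1)>1$. The supposition therefore fails for $r=1/(2J+2)$. ∎

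## 4. Averaging of Bandwidth Matrices

The minimiser of an estimated risk is unstable because it jumps between nearly optimal matrices that are far apart. Averaging these matrices removes the jumps. However, $L$ is not convex, and we need an average that loses little more than the factor $d$.

Let $P$ be a probability distribution on a finite subset of $\mathcal A$, and write $E_P$ for expectation over $H\sim P$. Define the *centre* $\bar H$ of $P$ by the equation

$$
E_P\{\operatorname{tr}(\bar H^{-1}H)\,H\}=d\,\bar H . \tag{4.1}
$$

Equations of this type define M-estimators of scatter (Maronna, 1976) and the ellipsoids of Lewis (1978) and Lutwak, Yang and Zhang (2005).

**Lemma 2.** *Equation (4.1) has exactly one solution in $\mathcal F$. It belongs to $\mathcal A$, and $\bar H\succeq H/d$ for some $H$ in the support of $P$. There are constants $\eta_0,C>0$, depending only on $d$, such that for $G\in\mathcal F$ and $\eta\le\eta_0$,*

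$$
\rho\big(E_P\{\operatorname{tr}(G^{-1}H)H\},\ dG\big)\le\eta\quad\text{implies}\quad\rho(\bar H,G)\le C\eta . \tag{4.2}
$$

*Proof.* The function

$$
A\mapsto E_P\{\operatorname{tr}(AH)\}^2-2d\log|A| \tag{4.3}
$$

is strictly convex on $\mathcal F$. It tends to infinity at the boundary of $\mathcal F$ and at infinity. So it has exactly one stationary point, and the stationarity equation is (4.1) with $A=\bar H^{-1}$.

By (4.1), $\bar H$ is a positive linear combination of the support points, and so lies in $\mathcal A$. Multiplying (4.1) by $\bar H^{-1}$ and taking traces gives $E_P\{\operatorname{tr}(\bar H^{-1}H)\}^2=d^2$. Hence some support point has $\operatorname{tr}(\bar H^{-1}H)\le d$, which implies $H\preceq d\bar H$.

Both (4.1) and $\rho$ respect congruence transformations, so in proving (4.2) we may take $G=I$. The linear map $\Phi(A)=d^{-1}E_P\{\operatorname{tr}(AH)H\}$ satisfies $\operatorname{tr}\{A\Phi(A)\}\ge0$ for all symmetric $A$. Take $A=\bar H^{-1}$, so that $\Phi(A)=A^{-1}$, and apply this inequality to $A-I$. We obtain

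$$
\operatorname{tr}\{(A-I)(I-A^{-1})\}\le\operatorname{tr}[(A-I)\{I-\Phi(I)\}].
$$

In terms of the eigenvalues $\alpha_i$ of $A$, this gives

$$
\sum_i(\alpha_i-1)^2/\alpha_i\le(e^\eta-1)\sum_i|\alpha_i-1| .
$$

With $x=\max_i|\alpha_i-1|$ it follows that $x/(1+x)\le d(e^\eta-1)$, which proves (4.2). ∎

From now on $K$ is the standard Gaussian density. We put $k=d$ if $\mathcal A=\mathcal D$ or $\mathcal F$, and $k=1$ if $\mathcal A=\mathcal S$.

**Theorem 4.** *Let $T=(k/d)\operatorname{tr}(\bar H^{-1}H)$. For the Gaussian kernel, every square integrable density $f$ and every $n$,*

$$
L(\bar H)\le\frac{E_P\{(4T^2+1)L(H)\}}{4k-1},\qquad E_P(4T^2+1)=4k^2+1 . \tag{4.4}
$$

*In particular, $L(\bar H)$ is at most $\tau_k$ times the largest value of $L$ on the support of $P$.*

*Proof.* The proof of Lemma 2 shows that $E_PT^2=k^2$.

Consider first the bias. We have

$$
B(H)=(2\pi)^{-d}\int b(t^THt)|\varphi(t)|^2dt,\qquad b(u)=(1-e^{-u/2})^2.
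$$

Since $1-e^{-u/2}$ is increasing, concave and zero at the origin,

$$
b(yu)\ge\min(1,y)^2\,b(u),\qquad y,u\ge0. \tag{4.5}
$$

Fix $t\ne0$ and put $Y=t^THt/t^T\bar Ht$. Then $Y\le T$, with equality when $\mathcal A=\mathcal S$. Also $E_P(TY)=k$ by (4.1). We claim that

$$
T^2\min(1,Y)^2\ge TY-\tfrac14 .
$$

For $Y\ge1$ this follows from $T\ge Y$, and for $Y<1$ it is the inequality $(TY-\frac12)^2\ge0$. Taking expectations and using (4.5),

$$
E_P\{T^2b(t^THt)\}\ge(k-\tfrac14)\,b(t^T\bar Ht).
$$

The weight $T^2$ does not depend on $t$, so integration gives $E_P\{T^2B(H)\}\ge(k-\frac14)B(\bar H)$.

For the variance, the inequality between the arithmetic and geometric means of the eigenvalues of $\bar H^{-1}H$ gives $V(H)\ge(k/T)^{d/2}V(\bar H)$. Using $T^2+\frac14\ge T$, and then Jensen's inequality with $d\ge2$,

$$
E_P\{(T^2+\tfrac14)V(H)\}\ge k\,V(\bar H)\,E_P(T^2/k^2)^{-(d-2)/4}\ge k\,V(\bar H).
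$$

Adding the two bounds proves (4.4). ∎

## 5. Stable Bandwidth Selection Strategies

By Theorem 4, it suffices to find a distribution that is concentrated on nearly optimal matrices and changes little between samples.

Let $\mathcal H_n$ be the set of matrices in $\mathcal A$ whose entries are integer multiples of $n^{-3}$ and whose eigenvalues lie in $[n^{-3},n]$. Its size is bounded by a power of $n$. We use the cross-validation criterion

$$
\mathrm{CV}(H)=V(H)+\frac1{n(n-1)}\sum_{i\ne j}(K_{2H}-2K_H)(X_i-X_j),
$$

whose expectation is $L(H)-R(f)$. Let $\hat H_{\rm CV}$ minimise it over $\mathcal H_n$.

Weights proportional to $\exp\{-\beta\,\mathrm{CV}(H)\}$ would require $\beta$ to be matched to the unknown size of the risk. We avoid this by standardising each pairwise comparison. Put

$$
\hat\Delta(H,G)=\|\hat f_H-\hat f_G\|^2+V(H)+V(G)+n^{-4/(d+4)}
$$

and

$$
\hat S(H)=\min\left\{1,\ \max_{G\in\mathcal H_n}\frac{\mathrm{CV}(H)-\mathrm{CV}(G)}{\hat\Delta(H,G)}\right\}. \tag{5.1}
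$$

Define a distribution $\hat P$ on $\mathcal H_n$ by

$$
\hat P\{H\}\propto\exp\{-\beta\hat S(H)\},\qquad\beta=(\log n)^{3/2}. \tag{5.2}
$$

Our selector $\hat H_{\rm C}$ is the centre of $\hat P$. It needs no pilot bandwidth and no reference density. Given $\hat P$, it is found by minimising the strictly convex function (4.3). Like the asymptotic MISE (AMISE), this function is a quadratic form plus a function of the determinant.

Exponential weights are familiar from the mixing of estimators (e.g. Leung and Barron, 2006), and selection by pairwise comparisons from Birgé (2006). Zhang, King and Hyndman (2006) used posterior averaging to choose a bandwidth matrix. The standardisation in (5.1) and the average (4.1) are what give the uniform results below.

The selector can also serve as a safeguard for another rule $\tilde H$, such as a plug-in selector. Put

$$
\hat H_+=\begin{cases}\tilde H&\text{if }\rho(\tilde H,\hat H_{\rm C})\le(\log n)^{-1/9},\\ \hat H_{\rm C}&\text{otherwise.}\end{cases} \tag{5.3}
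$$

## 6. Theoretical Performance

Call a class $\mathcal P$ of densities *regular* if it is uniformly bounded and tight. Examples are $\mathcal P_M$ and any class consisting of one bounded density. In this section constants may depend on $\mathcal P$, and all bounds are uniform over $f\in\mathcal P$.

**Theorem 5.** *Let $K$ be Gaussian, let $\mathcal P$ be regular and let $\tilde H$ be any sequence of selectors.*

*(a) There are nonrandom matrices $H_0=H_0(n,f)$ and a constant $C$ such that, for large $n$,*

$$
\sup_{f\in\mathcal P}P_f\{\rho(\hat H_{\rm C},H_0)>C(\log n)^2n^{-d/(2d+8)}\}\le n^{-1}.
$$

*In particular, $\hat H_{\rm C}$ and $\hat H_+$ are stable on $\mathcal P$.*

*(b) Both $\hat H_{\rm C}$ and $\hat H_+$ satisfy $\limsup_n\sup_{f\in\mathcal P}E_fW_n\le\tau_k$.*

*(c) The selector $\hat H_{\rm CV}$ satisfies $\limsup_n\sup_{f\in\mathcal P}E_fW_n\le1$.*

*(d) Let $f$ be a fixed bounded density with square integrable derivatives of order three, and let $H_{\rm AMISE}$ minimise the AMISE over $\mathcal A$. Then $E_fW_n\to1$ for both $\hat H_{\rm C}$ and $\hat H_+$. If also $\rho(\tilde H,H_{\rm AMISE})=O_p(n^{-c})$ for some $c>0$, then $P_f(\hat H_+=\tilde H)\to1$.*

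Part (c) is a version of Stone's (1984) theorem, included because Theorem 1 needs it in this form. We begin with two lemmas. Write $L^*=\min_{\mathcal H_n}L$.

**Lemma 3.** *For large $n$ we have $\inf_{\mathcal F}L\ge cn^{-4/(d+4)}$ and*

$$
L^*=\{1+O(n^{-1})\}\inf_{\mathcal A}L=\{1+o(1)\}\,m_n(f).
$$

*Proof.* By tightness, $|\varphi|\ge\frac12$ on a ball about the origin that is the same for all $f\in\mathcal P$. Let $\nu$ be the largest eigenvalue of $H$. Then

$$
B(H)\ge c\min(1,\nu)^2,\qquad V(H)\ge cn^{-1}\nu^{-d/2}. \tag{6.1}
$$

This proves the first assertion. Together with (2.1) it gives $m_n(f)=\{1+o(1)\}\inf_{\mathcal A}L$.

Next, $R(f)-B(H)=(2\pi)^{-d}\int(2\kappa_H-\kappa_H^2)|\varphi|^2$. It follows that $R(f)-L(I)\ge c$ for large $n$. It also follows that

$$
R(f)-L(H)\le2\int(K_H*f)f\le4(\sup f)\,P(|X|\ge\tfrac12|H^{1/2}Z|),
$$

where $X\sim f$ and $Z\sim N(0,I)$ are independent. Here we have used $\int f(x)f(x+z)\,dx\le2(\sup f)P(|X|\ge|z|/2)$. By tightness, the right side tends to zero uniformly as $\nu\to\infty$.

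Hence any $H\in\mathcal A$ with $L(H)\le L(I)$ has $\nu\le C$. It also has $V(H)\le C$, so its smallest eigenvalue is at least $cn^{-2}$. Rounding its entries gives $G\in\mathcal H_n$ with $\rho(G,H)=O(n^{-1})$. The proof is completed by the inequality

$$
L(G)\le\exp\{(2+d/2)\rho(G,H)\}\,L(H), \tag{6.2}
$$

which follows from (4.5) and the formula for $V$. ∎

Let $\Delta(H,G)=E\hat\Delta(H,G)$. Explicitly,

$$
\Delta(H,G)=(1-n^{-1})\|(K_H-K_G)*f\|^2+n^{-1}\|K_H-K_G\|^2+V(H)+V(G)+n^{-4/(d+4)}.
$$

By the triangle inequality and Lemma 3,

$$
\Delta(H,G)\le C\{L(H)+L(G)\}. \tag{6.3}
$$

Put $\eta_n=(\log n)^{1/2}n^{-d/(2d+8)}$.

**Lemma 4.** *For every $A>0$ there is $C$ such that, for large $n$, the following inequalities hold for all $H,G\in\mathcal H_n$ on an event $\Omega_n$ of probability at least $1-n^{-A}$:*

$$
|\mathrm{CV}(H)-\mathrm{CV}(G)-L(H)+L(G)|\le C\eta_n\Delta(H,G), \tag{6.4}
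$$

$$
|\hat\Delta(H,G)-\Delta(H,G)|\le C\eta_n\Delta(H,G), \tag{6.5}
$$

$$
|\mathrm{ISE}(H)-L(H)|\le C\eta_nL(H). \tag{6.6}
$$

*Proof.* We use the following inequality (Giné, Latała and Zinn, 2000, Houdré and Reynaud-Bouret, 2003). Let $\psi$ be bounded and symmetric, with $E\psi(X_1,y)=0$ for all $y$. There is an absolute constant $C$ such that, for $x>0$, with probability at least $1-Ce^{-x}$,

$$
\Big|\sum_{i\ne j}\psi(X_i,X_j)\Big|\le C(A_1x^{1/2}+A_2x+A_3x^{3/2}+A_4x^2).
$$

Here $A_1^2=n^2E\psi(X_1,X_2)^2$, $A_3^2=n\sup_yE\psi(X_1,y)^2$, $A_4=\sup|\psi|$ and

$$
A_2=n\sup\{E\psi(X_1,X_2)u_1(X_1)u_2(X_2):\ Eu_1(X_1)^2\le1,\ Eu_2(X_2)^2\le1\}.
$$

Let $z\ge cn^{-4/(d+4)}$. Let $\omega$ be even, with $\int|\omega|\le6$ and $\sup|\omega|\le Cnz$, so that $\|\omega\|^2\le Cnz$. Take $\psi=\omega^\circ$ as in (3.4). Since $f$ is bounded,

$$
A_1^2\le Cn^3z,\qquad A_2\le Cn,\qquad A_3^2\le Cn^2z,\qquad A_4\le Cnz,
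$$

where the bound for $A_2$ uses Young's convolution inequality. Take $x$ to be a large multiple of $\log n$. Because $nz\ge cn^{d/(d+4)}$, we obtain

$$
n^{-2}\Big|\sum_{i\ne j}\omega^\circ(X_i,X_j)\Big|\le Cz\left\{\Big(\frac x{nz}\Big)^{1/2}+\frac x{nz}+\frac{x^{3/2}}{nz^{1/2}}+\frac{x^2}n\right\}\le C\eta_nz. \tag{6.7}
$$

Similarly, if $\sup|u|\le C$ and $\|u\|^2\le Cz$, then Bernstein's inequality gives

$$
\Big|n^{-1}\sum_iu(X_i)-Eu(X_1)\Big|\le C\{(zx/n)^{1/2}+x/n\}\le C\eta_nz. \tag{6.8}
$$

Each of these bounds fails with probability at most $Ce^{-x}$.

For (6.4) and (6.5) take $z=\Delta(H,G)$ and, respectively,

$$
\omega=K_{2H}-2K_H-K_{2G}+2K_G,\qquad\omega=K_{2H}-2K_{H+G}+K_{2G}.
$$

In both cases $\sup|\omega|\le Cn\{V(H)+V(G)\}\le Cnz$. The Fourier transforms are $(\kappa_H-\kappa_G)(\kappa_H+\kappa_G-2)$ and $(\kappa_H-\kappa_G)^2$. So $u=\omega*f$ is bounded and satisfies $\|u\|^2\le4\|(K_H-K_G)*f\|^2\le Cz$. The Hoeffding decomposition of $\sum_{i\ne j}\omega(X_i-X_j)$ now reduces each claim to (6.7) and (6.8).

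For (6.6) take $z=L(H)$, $\omega=K_{2H}$ and $u=K_H*(K_H*f-f)$. Then

$$
\mathrm{ISE}(H)=B(H)+2\Big\{n^{-1}\sum_iu(X_i)-Eu(X_1)\Big\}+n^{-2}\sum_{i,j}\omega^\circ(X_i,X_j).
$$

The terms with $i=j$ contribute $V(H)+O(n^{-1})$. The other random terms are controlled by (6.7) and (6.8).

A union bound over the polynomially many pairs $(H,G)$ completes the proof. ∎

*Proof of Theorem 5.* Take $A=3d/2+1$ in Lemma 4. Define $S$ and $P$ by (5.1) and (5.2), with $L$ and $\Delta$ in place of $\mathrm{CV}$ and $\hat\Delta$. Let $H_0$ be the centre of $P$.

(a) Let $\hat y$ be the ratio in (5.1), and let $y=\{L(H)-L(G)\}/\Delta(H,G)$. On $\Omega_n$ we have $|\hat y-y|\le C\eta_n(1+|y|)$. Hence the truncations of $\hat y$ and $y$ to $[0,1]$ differ by at most $C\eta_n$. Since the choice $G=H$ gives the ratio zero, $\hat S(H)$ and $S(H)$ are the maxima over $G$ of these truncations. Therefore $|\hat S-S|\le C\eta_n$ on $\mathcal H_n$, and

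$$
e^{-C\beta\eta_n}\le\hat P\{H\}/P\{H\}\le e^{C\beta\eta_n},\qquad H\in\mathcal H_n .
$$

It follows that $E_{\hat P}\{\operatorname{tr}(H_0^{-1}H)H\}$ is within distance $C\beta\eta_n$ of $E_P\{\operatorname{tr}(H_0^{-1}H)H\}=dH_0$. By (4.2), $\rho(\hat H_{\rm C},H_0)\le C\beta\eta_n$ on $\Omega_n$. This is the stated bound. By (5.3), $\rho(\hat H_+,H_0)=o(1)$ on $\Omega_n$ as well.

(b) Put $\epsilon=(\log n)^{-1/4}$, and call $H\in\mathcal H_n$ *poor* if $L(H)>(1+\epsilon)L^*$. Let $H^*$ attain $L^*$. Then $S(H^*)=0$, so the unnormalised weights sum to at least one. Taking $G=H^*$ and using (6.3) shows that $S(H)\ge c\epsilon$ for every poor $H$. Hence

$$
P\{H\text{ is poor}\}\le\operatorname{card}(\mathcal H_n)\exp\{-c(\log n)^{5/4}\}, \tag{6.9}
$$

which tends to zero faster than any power of $n$.

By Lemma 2, $H_0\succeq n^{-3}I/d$. So $T$ and $L$ are bounded on $\mathcal H_n$ by a fixed power of $n$, and the poor matrices make a negligible contribution to (4.4). Theorem 4 and Lemma 3 give

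$$
L(H_0)\le\tau_k(1+\epsilon)L^*+o(n^{-1})=\{\tau_k+o(1)\}\,m_n(f). \tag{6.10}
$$

We now pass from $H_0$ to the random matrices. Suppose that $\rho(H,H_0)\le r\le\frac12$, and put $u=t^TH_0t/2$. Then

$$
|\kappa_H(t)-\kappa_{H_0}(t)|\le2r\,ue^{-u/2}\le Cr\min(1-e^{-u},\ e^{-u/4}).
$$

Since $E|\varphi_n|^2\le|\varphi|^2+n^{-1}$, integration gives

$$
E\sup_{H:\,\rho(H,H_0)\le r}\|\hat f_H-\hat f_{H_0}\|^2\le Cr^2L(H_0). \tag{6.11}
$$

Let $\hat H$ be $\hat H_{\rm C}$ or $\hat H_+$. On $\Omega_n$ it lies within a nonrandom distance $r=o(1)$ of $H_0$. For every sample, Lemma 2 and (5.3) give $\hat H\succeq cn^{-3}I$, so that $\mathrm{ISE}(\hat H)\le Cn^{3d/2}$. The same bound holds for $\mathrm{ISE}(H_0)$. The complement of $\Omega_n$ thus contributes $O(n^{-1})$ to the expectation of either loss. By (6.11), Minkowski's inequality, (2.1) and Lemma 3,

$$
E\,\mathrm{ISE}(\hat H)=\{1+o(1)\}L(H_0). \tag{6.12}
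$$

Together with (6.10), this proves (b).

(c) On $\Omega_n$, (6.3) and (6.4) give

$$
L(\hat H_{\rm CV})-L^*\le C\eta_n\{L(\hat H_{\rm CV})+L^*\}.
$$

By (6.6), $\mathrm{ISE}(\hat H_{\rm CV})\le(1+C\eta_n)L^*$ on $\Omega_n$. The complement again contributes $O(n^{-1})$ to the expectation, and Lemma 3 gives the result.

(d) Take $\mathcal P=\{f\}$. For the Gaussian kernel,

$$
\mathrm{AMISE}(H)=V(H)+\tfrac14(2\pi)^{-d}\int(t^THt)^2|\varphi(t)|^2dt .
$$

Since $|(1-e^{-u})^2-u^2|\le u^3$ for $u\ge0$, we have $|L(H)-\mathrm{AMISE}(H)|\le C(\operatorname{tr}H)^3$. In particular $L^*=O(n^{-4/(d+4)})$.

If $H\in\mathcal H_n$ is not poor, then (6.1) and the formula for $V$ confine $n^{2/(d+4)}H$ to a fixed compact convex subset of $\mathcal F$. We may take this subset to contain $n^{2/(d+4)}H_{\rm AMISE}$. As a function of the rescaled matrix, $n^{4/(d+4)}\mathrm{AMISE}$ does not depend on $n$ and is strongly convex on the subset. By Lemma 3, such an $H$ satisfies

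$$
\mathrm{AMISE}(H)\le(1+C\epsilon)\,\mathrm{AMISE}(H_{\rm AMISE}).
$$

Hence $\rho(H,H_{\rm AMISE})\le C\epsilon^{1/2}$.

By (6.9), the hypothesis of (4.2) now holds with $G=H_{\rm AMISE}$ and $\eta=C\epsilon^{1/2}$. Therefore

$$
\rho(H_0,H_{\rm AMISE})=O\{(\log n)^{-1/8}\}.
$$

Equations (6.2) and (6.12) give $E_fW_n\to1$. Under the assumption on $\tilde H$, part (a) gives $\rho(\tilde H,\hat H_{\rm C})=O_p\{(\log n)^{-1/8}\}$. So (5.3) returns $\tilde H$ with probability tending to one. ∎

*Proof of Theorem 1.* For the lower bounds, apply Theorem 2 with $g$ the $N(0,I)$ density. A sequence of selectors admitted in the definition of $\Pi_{\mathcal A}(\alpha)$ has $Q_n(r_n;f)\ge\alpha-o(1)$ uniformly on $\mathcal P_M$. Hence $\sup_{\mathcal P_M}E_fW_n\ge\alpha d-o(1)$.

For the upper bounds, use $\hat H_{\rm C}$ with probability $\alpha$ and $\hat H_{\rm CV}$ otherwise, the choice being independent of the data. By Theorem 5(a) this selector is admitted in the definition of $\Pi_{\mathcal A}(\alpha)$. By parts (b) and (c), its asymptotic worst-case risk ratio is at most $\alpha\tau_k+1-\alpha$. ∎

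## 7. Conclusion

For diagonal and full bandwidth matrices, low sample variability and asymptotic optimality cannot be had together at all bounded densities. With the Gaussian kernel, stability costs a worst-case factor between $d$ and $d+3/7$. No tuning of pilot bandwidths, scale estimates or the number of stages can avoid this, because Theorem 2 applies to every selector. Theorems 3 and 5 show also that $n^{-d/(2d+8)}$, the rate of cross-validation quoted by Wand and Jones (1994), is the best uniform rate of concentration compatible with a bounded risk ratio, up to logarithms.

There is no conflict at a fixed smooth density. The safeguarded rule (5.3) keeps the convergence rate of a polynomially convergent plug-in selector there, and comes within $3/7$ of the best worst-case ratio available to any stable selector.

The results are asymptotic. The grid $\mathcal H_n$ was chosen for convenience in the proofs, and we have not studied efficient computation or finite sample behaviour. We have not found the exact value of $\Pi_{\mathcal A}(1)$ within $[d,\tau_d]$, and the upper bounds are proved only for the Gaussian kernel.
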